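# Elementary Proofs for Missingness-pattern-adaptive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gong et al. proposed a low-rank classifier for incomplete data and bounded its growth function by $2(4en/l)^l$, where $l$ is the number of parameters and $n\ge l$ is the sample size. Their proof quotes a Warren-type theorem, which rests on differential topology and Bézout's theorem. In this paper, we give a short, self-contained proof using calculus and linear algebra. Each labeling is encoded by a minimizer of a squared hinge loss and the few samples that this minimizer misclassifies, and the possible codes are counted by a dimension argument. The bound improves to $(3en/l)^l$, even when zero scores are allowed. We also prove the other theorem of Gong et al., the $O(1/\epsilon)$ rate of their training subroutine, with the original step sizes and without the two lemmas on which it relied.

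**Index Terms**—Missingness patterns, low-rank learning, growth function, sign patterns, subgradient method.

## 1 Introduction

A classifier for incomplete data can benefit from using different weights for different missingness patterns. Gong et al. [1] generate these weights from one low-rank matrix and support the model with two theorems. The first bounds the growth function and thereby justifies the rank constraint [1, Theorem 4.2]. The second gives the convergence rate of the training subroutine [1, Theorem 5.1]. We regard the first as the main theorem, and we prove both.

The usual strategy for bounding such a growth function is to write the scores as polynomials in the parameters and quote a bound on their sign patterns. This reduction takes three lines, and the quoted bound contains all of the difficulty. Its proof counts connected components of real algebraic sets, although the learning problem asks only for a count of labelings.

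We count the labelings directly. To illustrate the idea, take the scores $z-a_i$ with $0<a_1<\dots<a_n$. For each realizable labeling, minimize the sum of its squared violations plus $\lambda z^2$, with $\lambda>0$ small. The labeling realized just to the right of $a_i$ has minimizer $a_i/(1+\lambda)$, which gets exactly the $i$-th sign wrong. The minimizer and its single mistake determine the labeling. With $l$ parameters the same encoding works with at most $l$ mistakes.

Our contributions are as follows:

- We prove the growth function bound from first principles, with a better constant. The proof uses no connected components, transversality or Bézout theorem.
- The argument applies to every degree, so it also proves and sharpens the sign-pattern lemma quoted in [1].
- We derive the convergence theorem from the exact expansion of the quadratic regularizer, which replaces both Lemma 5.2 and Lemma 5.3 of [1].

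Section 2 reviews earlier work, and Section 3 recalls the model. Sections 4 and 5 prove the two theorems. Section 6 examines their assumptions, and Section 7 concludes.

## 2 Related Work

The relevant work falls into two groups, one for each theorem.

### 2.1 Counting Sign Patterns

Warren [2] proved that $n\ge l$ polynomials of degree at most $t$ in $l$ variables have at most $(4ent/l)^l$ strict sign patterns. Goldberg and Jerrum [3] applied this to parameterized classifiers, and Srebro et al. [4] applied it to low-rank matrices. The bound $2(2ent/l)^l$ used in [1] is quoted from [5, Lemma 17] and proved by Anthony and Bartlett [6, Theorem 8.3].

The argument in [6] is the simplest complete proof of that bound known to us. It has three steps. Sard's theorem makes all intersections of the zero sets regular. A topological induction bounds the number of cells by the numbers of components of these intersections. A theorem based on Bézout's theorem then bounds those numbers.

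Rónyai et al. [7] found a linear algebra proof for *zero* patterns. Basu et al. [8] observed that this method does not handle sign conditions, and obtained asymptotically tight bounds by homological methods.

Critical points have also long been used to sample semialgebraic sets [9]. Jeronimo et al. [10] list sign conditions by solving a Lagrange system for each small subset of the polynomials. A recent preprint [11] tests feasibility by adding $\sum_j z_j^6$ to a quartic sum of squares, which leaves at most $5^l$ critical points.

Several of our ingredients are borrowed. Shifting by generic constants and summing over subsets of size at most $l$ appear in [2], [6]. Regularizing by even powers belongs to the critical point method. The linear map in Lemma 4.1 is a Macaulay matrix, perturbed as in Canny's generalized characteristic polynomial [12]. Quadratic penalties are classical, and describing a labeling through a few samples is the idea of sample compression [13]. What we have not seen before is the encoding of a sign pattern by a penalized minimizer and its mistakes. This encoding removes the topological steps.

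### 2.2 Restarted Subgradient Methods

The normalized subgradient method and its analysis through the distance to a minimizer are due to Shor [14]. Grimmer [15] converted Shor's estimate into objective bounds for non-Lipschitz functions. Yang and Lin [16] analyzed restarts, and Necoara et al. [17] studied quadratic growth without strong convexity. Gong et al. combine two results of [15] with a growth lemma, modeled on [17], that projects onto the solution set using KKT conditions.

We keep Shor's distance recursion and the halving scheme, and we use the optimality condition at a minimizer as Grimmer does. Since the regularizer is exactly quadratic, one inequality supplies the remaining estimates.

## 3 Missingness-Pattern Adaptive Model

We recall the linear model of [1]. Table 1 lists the main symbols.

TABLE 1: Symbol description.

| Symbols | Descriptions |
|---|---|
| $\mathbf x^o\in\mathbb R^d$, $y\in\{\pm1\}$ | zero-filled features and label |
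| $\mathbf m\in\{0,1\}^{d'}$ | missingness pattern |
| $\bar{\mathbf m}\in\{0,1\}^{2d'}$ | $\mathbf m$ stacked on $\mathbf 1-\mathbf m$ |
| $M\in\{0,1\}^{d\times n}$ | mask of the observed training entries |
| $\bar M$ | the matrix $[\bar{\mathbf m}_1,\dots,\bar{\mathbf m}_n]$ |
| $U\in\mathbb R^{k\times d}$, $V\in\mathbb R^{k\times 2d'}$ | factors of $H=U^\top V$ |
| $l=k(d+2d')$ | number of parameters |

Throughout, $\operatorname{sign}(0)=+1$, and $\|\cdot\|$ is the Frobenius norm. The hypothesis set is

$$\mathcal F=\{(\mathbf x,\mathbf m)\mapsto\operatorname{sign}((H\bar{\mathbf m})^\top\mathbf x^o):\operatorname{rank}(H)\le k\}.$$

For $\eta_1,\eta_2>0$, training alternates between the two factors. With $V$ fixed, the objective is $F(U)=\Phi(U)+h(U)$, where

$$\Phi(U)=\frac1n\|M\odot(U^\top V\bar M)\|^2+\eta_1\|U^\top V\|^2,\qquad h(U)=\frac{\eta_2}{n}\sum_{i=1}^n\max(0,1-y_i\bar{\mathbf m}_i^\top V^\top U\mathbf x_i^o),$$

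and $\odot$ is the entrywise product.

## 4 Generalization Error Bound Analysis

In this section, we bound the growth function $\Pi_{\mathcal F}(n)$, the largest number of labelings that $\mathcal F$ induces on $n$ samples. For integers $l,t\ge1$ and $z\in\mathbb R^l$, put

$$\Omega(z)=z_1^{2t}+\dots+z_l^{2t}.$$

The model needs only $t=2$, but the general case is no longer. We first count critical points.

**Lemma 4.1.** Let $Q$ be a real polynomial of degree at most $2t$ in $l$ variables. For all but finitely many $\lambda\in\mathbb R$, the function $Q+\lambda\Omega$ has at most $N=(2t-1)^l$ critical points.

*Proof:* Put $b=2t-1$ and $q_j=\partial_jQ/(2t)$, so that $\deg q_j\le b$. The critical points are the common zeros of the polynomials $\lambda z_j^b+q_j$.

Let $\mathcal P$ be the space of polynomials of degree at most $N$. Call a monomial *reducible* if some $z_j^b$ divides it. At most $b^l=N$ monomials are not reducible. Define a linear map $A:\mathcal P\to\mathcal P$ on monomials. If $\mu$ is reducible, set $A\mu=(\mu/z_j^b)q_j$, using the least $j$ for which $z_j^b$ divides $\mu$. Otherwise set $A\mu=0$.

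Suppose that $-\lambda$ is not an eigenvalue of $A$. Then the polynomials $\lambda\mu+A\mu$ form a basis of $\mathcal P$. For reducible $\mu$, the basis element

$$\lambda\mu+A\mu=(\mu/z_j^b)(\lambda z_j^b+q_j)$$

vanishes at every critical point. If there were $N+1$ critical points, evaluation at them would therefore be a map $\mathcal P\to\mathbb R^{N+1}$ of rank at most $N$. But this map is onto: for each of the points, some product of $N$ affine functions is nonzero there and vanishes at the other $N$. □

We now encode sign patterns by critical points.

**Lemma 4.2.** Let $P_1,\dots,P_n$ be real polynomials of degree at most $t$ in $l$ variables, and let $\Sigma=\{(\operatorname{sign}P_i(z))_{i=1}^n:z\in\mathbb R^l\}$. Then

$$|\Sigma|\le(2t-1)^l\sum_{j=0}^l\binom nj.\tag{1}$$

*Proof:* Choose a point $w_\sigma$ realizing each $\sigma\in\Sigma$. After adding small constants $c_i>0$ to the $P_i$, while keeping $\Sigma$ and these points fixed, we may assume that

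(a) $\sigma_iP_i(w_\sigma)>0$ for all $\sigma\in\Sigma$ and all $i$;

(b) no $l+1$ of the $P_i$ have a common real zero.

Indeed, (a) holds for all sufficiently small positive $c_i$. Property (b) fails for an index set $I$ of size $l+1$ only if $(c_i)_{i\in I}$ lies in the image of $z\mapsto(-P_i(z))_{i\in I}$. This image has measure zero in $\mathbb R^{l+1}$: the map is Lipschitz on each unit cube, so cutting the cube into $p^l$ equal subcubes covers its image with volume $O(p^l\cdot p^{-l-1})\to0$.

For $I\subseteq\{1,\dots,n\}$, put $Q_I=\sum_{i\in I}P_i^2$. Let $\rho=\max_\sigma\Omega(w_\sigma)$. By (b), each $Q_I$ with $|I|>l$ has a positive minimum on the compact set $\{\Omega\le\rho\}$. Fix $\lambda>0$ such that $\lambda\rho$ is below all these minima and the conclusion of Lemma 4.1 holds for every $Q_I$.

For $\sigma\in\Sigma$, let $z_\sigma$ minimize the coercive, continuously differentiable function

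$$E_\sigma(z)=\sum_{i=1}^n\min(0,\sigma_iP_i(z))^2+\lambda\Omega(z),$$

and let $I_\sigma=\{i:\operatorname{sign}P_i(z_\sigma)\ne\sigma_i\}$ be its set of mistakes. The pair $(I_\sigma,z_\sigma)$ determines $\sigma$: read the signs at $z_\sigma$ and reverse those in $I_\sigma$. It remains to count these pairs.

At $z_\sigma$, the quantity $\min(0,\sigma_iP_i)$ equals $\sigma_iP_i$ for $i\in I_\sigma$ and equals $0$ otherwise. The derivative of $\min(0,u)^2$ is $2\min(0,u)$. Hence $E_\sigma$ and $Q_{I_\sigma}+\lambda\Omega$ have the same value and the same gradient at $z_\sigma$.

Comparing values and using (a), we get

$$Q_{I_\sigma}(z_\sigma)+\lambda\Omega(z_\sigma)\le E_\sigma(w_\sigma)=\lambda\Omega(w_\sigma)\le\lambda\rho.$$

Thus $\Omega(z_\sigma)\le\rho$ and $Q_{I_\sigma}(z_\sigma)\le\lambda\rho$, so $|I_\sigma|\le l$ by the choice of $\lambda$.

Comparing gradients, we see that $z_\sigma$ is a critical point of $Q_{I_\sigma}+\lambda\Omega$. This polynomial depends on $\sigma$ only through $I_\sigma$. By Lemma 4.1, each set of size at most $l$ occurs in at most $(2t-1)^l$ pairs, which proves Eq.(1). □

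The main theorem follows by the same factorization as in [1].

**Theorem 4.3.** Let $l=k(d+2d')$. For every $n$, we have $\Pi_{\mathcal F}(n)\le3^l\sum_{j=0}^l\binom nj$. In particular, for $n\ge l$,

$$\Pi_{\mathcal F}(n)\le\left(\frac{3en}{l}\right)^l\le2\left(\frac{4en}{l}\right)^l.\tag{2}$$

*Proof:* Every $H$ of rank at most $k$ can be written as $U^\top V$. Each score $\bar{\mathbf m}_i^\top V^\top U\mathbf x_i^o$ has degree at most $2$ in the $l$ entries of $U$ and $V$, so Lemma 4.2 gives the first claim. For $n\ge l$,

$$\left(\frac ln\right)^l\sum_{j=0}^l\binom nj\le\left(1+\frac ln\right)^n\le e^l,$$

which gives Eq.(2). □

The last expression in Eq.(2) is the bound of [1, Theorem 4.2]. There it is obtained for nonzero scores, and allowing zero scores raises it to $(16en/l)^l$. Eq.(2) covers both cases.

To pass to the generalization error, we use the same standard inequality as [1]. For a class $\mathcal F$ of $\{\pm1\}$-valued functions, let $R(f)$ be the misclassification probability and $\widehat R(f)$ the error rate on $n$ i.i.d. samples. By [18, Corollary 3.9], for $0<\delta<1$, with probability at least $1-\delta$ every $f\in\mathcal F$ satisfies

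$$R(f)\le\widehat R(f)+\sqrt{\frac{2\log\Pi_{\mathcal F}(n)}{n}}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

Substituting Eq.(2) sharpens [1, Corollary 4.2.1].

**Corollary 4.3.1.** Let $n\ge l=k(d+2d')$ and $0<\delta<1$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$R(f)\le\widehat R(f)+\sqrt{\frac{2l\log(3en/l)}{n}}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

## 5 Analysis of the Training Procedure

In this section, we fix $V\ne0$ and minimize $F=\Phi+h$ over $U$. The function $\Phi$ is a nonnegative quadratic form with $L_\Phi$-Lipschitz gradient, and $h$ is nonnegative, convex and $L_h$-Lipschitz. Let $F^*=\inf F$, and let $\sigma^+_{\min}(V)$ be the least nonzero singular value of $V$. Put

$$\eta=\max(1,\eta_2),\qquad C=\frac1{\eta_1\sigma^+_{\min}(V)^2},\qquad\gamma=\max(\sqrt{8L_\Phi},8L_h),$$

$$B=\max\left(\sqrt{8L_\Phi\eta/9},\,8L_h\right),\qquad\Gamma=\sqrt\eta\,C\gamma B.$$

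**Algorithm 1** (Gong et al. [1]). Given $U_1^1$, set $\epsilon_0=F(U_1^1)$. For $s=1,\dots,S$:

1. Set $\alpha_s=2^{1-s}\epsilon_0/(\gamma\sqrt\eta)$ and $T_s=2^{s-1}\lceil\Gamma/\epsilon_0\rceil$.
2. Starting from $U_s^1$, take $T_s$ steps $U\leftarrow U-\alpha_sg/\|g\|$, with any $g\in\partial F(U)$. If $g=0$, return $U$, which is optimal.
3. Let $U_{s+1}^1$ be a point of least objective value among the $T_s+1$ points of the stage.

The output is $U_{S+1}^1$.

**Theorem 5.1.** Suppose that $0<\epsilon<\epsilon_0\le\eta$. With $S=\lceil\log_2(\epsilon_0/\epsilon)\rceil$, Algorithm 1 outputs $U$ with $F(U)-F^*\le\epsilon$ in fewer than $3\Gamma/\epsilon$ iterations.

This is [1, Theorem 5.1] with an explicit constant, for both $\eta_2\ge1$ and $\eta_2<1$. The proof in [1] assumes $\epsilon_0\le\eta_2$, which implies our condition and holds for $U_1^1=0$.

We use two textbook facts [19]: $\partial F(U)=\nabla\Phi(U)+\partial h(U)$, and every subgradient of $h$ has norm at most $L_h$. One lemma suffices for the theorem.

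**Lemma 5.2.** Let $U^*$ minimize $F$, and put $Z=U-U^*$ and $\Delta=F(U)-F^*$. Then $\Phi(Z)\le\Delta$. Moreover, for all $g\in\partial F(U)$ and $r\ge0$,

$$\langle g,Z\rangle-r\|g\|\ge\Delta-\tfrac12L_\Phi r^2-2L_hr.\tag{3}$$

*Proof:* Add the exact expansion of $\Phi$ to the subgradient inequality for $h$. For all $X,Y$ and $G\in\partial F(X)$, this gives

$$F(Y)\ge F(X)+\langle G,Y-X\rangle+\Phi(Y-X).$$

Taking $(X,G,Y)=(U^*,0,U)$ gives $\Phi(Z)\le\Delta$. Taking $(X,G,Y)=(U,g,U^*)$ gives $\langle g,Z\rangle\ge\Delta+\Phi(Z)$.

Since $0\in\partial F(U^*)$ and $\nabla\Phi$ is linear, $g-\nabla\Phi(Z)$ is a difference of two subgradients of $h$. The Hessian of $\Phi$ has eigenvalues in $[0,L_\Phi]$, so $\|\nabla\Phi(Z)\|^2\le2L_\Phi\Phi(Z)$. By the AM–GM inequality,

$$r\|g\|\le r\sqrt{2L_\Phi\Phi(Z)}+2L_hr\le\Phi(Z)+\tfrac12L_\Phi r^2+2L_hr.$$

Subtracting this from the bound on $\langle g,Z\rangle$ cancels $\Phi(Z)$ and gives Eq.(3). □

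*Proof of Theorem 5.1:* Let $\mathcal E$ be the space of $k\times d$ matrices whose columns lie in $\operatorname{Im}V$. By the definition of $C$,

$$\|Z\|^2\le C\eta_1\|V^\top Z\|^2\le C\Phi(Z)\qquad(Z\in\mathcal E).\tag{4}$$

The function $F$ depends only on $V^\top U$, so it is constant along $\mathcal E^\perp$. Its subgradients therefore lie in $\mathcal E$, and all iterates lie in $U_1^1+\mathcal E$. On this affine space $F$ takes all its values, and it is coercive by Eq.(4). Fix a global minimizer $U^*$ in this space.

We may assume that the algorithm does not stop early. We show by induction that $F(U_s^1)-F^*\le2^{1-s}\epsilon_0$. The case $s=1$ holds because $F^*\ge0$. For the induction step, write

$$\beta=2^{1-s}\epsilon_0,\qquad\alpha=\alpha_s=\frac{\beta}{\gamma\sqrt\eta},\qquad r=\frac12\left(\alpha+\frac\beta B\right).$$

The definitions of $\gamma$ and $B$ give $r\le\frac12(1+3)\beta/\sqrt{8L_\Phi\eta}$ and $L_hr\le\beta/8$. Since $\beta\le\eta$,

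$$\tfrac12L_\Phi r^2+2L_hr\le\frac{\beta^2}{4\eta}+\frac\beta4\le\frac\beta2.$$

Suppose that every point of stage $s$ has $\Delta>\beta/2$. Then Eq.(3) gives $\langle g,Z\rangle>r\|g\|$ at every step, and so

$$\left\|Z-\alpha\frac g{\|g\|}\right\|^2<\|Z\|^2-2\alpha r+\alpha^2=\|Z\|^2-\frac{\alpha\beta}B.$$

Because $T_s\alpha\ge CB$, the stage decreases $\|Z\|^2$ by more than $C\beta$. But at its start, Eq.(4) and Lemma 5.2 give $\|Z\|^2\le C\Delta\le C\beta$. This contradiction completes the induction. Hence the output has gap at most $2^{-S}\epsilon_0\le\epsilon$.

The number of iterations is $(2^S-1)\lceil\Gamma/\epsilon_0\rceil<2(\Gamma+\epsilon_0)/\epsilon$. Eq.(4) and $\Phi(Z)\le L_\Phi\|Z\|^2/2$ imply $CL_\Phi\ge2$. Thus $\Gamma\ge\frac83CL_\Phi\eta\ge2\epsilon_0$, and the total is less than $3\Gamma/\epsilon$. □

The same proof applies to the subproblem in $V$, with the roles of the factors exchanged.

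## 6 Analysis of the Assumptions

The conditions $n\ge l$ and $\epsilon_0\le\eta_2$ are used in the proofs of [1] but are not repeated in its theorem statements. Two examples show that the theorems fail without conditions of this kind.

### 6.1 Sample Size

The condition $n\ge l$ appears in [1, Lemma 4.1]. Take $n=k=1$ and $d=d'=4$, so that $l=12$. Then $2(4en/l)^l=2(e/3)^{12}<1$, which cannot bound a growth function. The binomial bound in Theorem 4.3 remains valid for every $n$.

### 6.2 Initialization

Take $n=d=d'=k=1$, $x=y=m=1$, $V=(1,0)$ and $\eta_1=\eta_2=1$. Then $F(u)=2u^2+\max(0,1-u)$, with $L_\Phi=4$, $L_h=C=1$ and $\gamma=B=8$.

Start at $u=10$, so that $\epsilon_0=200$, and let $\epsilon=100$. Algorithm 1 runs one stage, consisting of one step of length $25$. It reaches the worse point $u=-15$ and therefore returns $u=10$. The gap is at least $200-F(0)=199>\epsilon$.

## 7 Conclusion and Future Work

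We gave elementary proofs of both theorems of [1]. The growth function is bounded by recording a penalized minimizer and its mistakes, and then counting critical points with one linear map. The convergence rate follows from the expansion of the quadratic regularizer.

For $t=1$, the bound in Eq.(1) is attained by affine hyperplanes in general position. We do not claim that it is optimal for higher degrees. Our proof uses only the degree of the scores, and it would be interesting to see whether their bilinear structure lowers the factor $3^l$ by an equally short argument.
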